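\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\mb}{\mathbf}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\mass}{\mathcal{M}}
\newcommand{\hatmass}{\widehat{\mathcal{M}}}
\newcommand{\Rae}{R_\alpha^\epsilon}

\begin{document}

\begin{frontmatter}

\title{Sparse Representation of Multivariate Extremes: a Counting Proof of the Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The groups of features that can be large together in a random vector are described by the masses which its exponent measure gives to the sub-cones of $\mathbb{R}_+^d$. Goix, Sabourin and Cl\'emen\c{c}on obtained a non-asymptotic error bound for a rank-based estimator of these masses, using VC theory for rare events and uniform bounds on order statistics. We give a short, self-contained proof whose only concentration tool is the Chernoff bound for a binomial variable. In each coordinate, the observations selected by their ranks and those selected by the true margin form nested sets, so the whole effect of the rank transformation is controlled by $2d$ binomial counts. The constants are explicit and the restrictions linking the parameters are removed. We also correct the bias term, whose index set is too small in the original statement: that statement is true in dimension two and false in higher dimensions. We prove the bound both with the full index set and with the original one, in the latter case with the optimal factor.
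\end{abstract}

\begin{keyword}
Multivariate Extremes \sep Angular Measure \sep Ranks \sep Non-asymptotic Bounds
\end{keyword}

\end{frontmatter}

\section{Introduction}

\subsection{Context: finite sample guarantees for extreme directions}

In multivariate Extreme Value Theory (EVT), a first question about a $d$-dimensional random vector is which groups $\alpha$ of its coordinates can be large while the others are not. The answer is carried by the vector $\mass$ of the masses given by the exponent measure to the $2^d-1$ corresponding sub-cones. \citet{GSC17} estimate $\mass$ from $n$ observations by counting rank-transformed points above a radial threshold $n/k$, a coordinate being treated as zero when it is at most $\epsilon n/k$. This estimator $\hatmass$ is the basis of their anomaly detection algorithm DAMEX. Their main result (Theorem~1; we follow the numbering of the arXiv text) asserts that, for a universal constant $C$ and with probability greater than $1-\delta$,
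\begin{equation}\label{eq:original}
\|\hatmass-\mass\|_\infty\le Cd\left(\sqrt{\frac{1}{\epsilon k}\log\frac d\delta}+Md\epsilon\right)+4B_0,
\end{equation}
provided that
\begin{equation}\label{eq:side}
\delta\ge e^{-k},\qquad 0<\epsilon<\frac12,\qquad \frac1\epsilon\ge\frac72\Big(\frac{\log d}{k}+1\Big).
\end{equation}
Here $M$ controls the angular densities and $B_0$ is a bias term. Both are defined in Section~\ref{sec:framework}.

Their proof controls the rank-based empirical measure uniformly over an infinite class of rectangles. It takes two results from \citet{GSC15}. One is a VC inequality for rare events, which rests on a Bernstein-type inequality of McDiarmid, symmetrization and chaining. The other is a uniform bound on order statistics, which also uses an inequality of Wellner. These are combined with an integral representation and a Lipschitz property of the limiting rectangle masses, and with a two-parameter family of thickened cones.

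Later work has refined the VC approach; see \citet{CS25} for a survey. \citet{LSS22} obtain explicit constants in the VC inequality. \citet{CJLSS23} combine such an inequality with framing sets to treat general angular sets bounded away from the sub-faces. \citet{BCEV26} linearize empirical tail dependence functions under smoothness conditions, and \citet[Appendix~B]{BB25} prove concentration bounds for pairwise rank-based extremal correlations. A different approach to extreme directions is developed in \citet{MW21} and \citet{BF26}. We know of no other proof of the error bound for $\hatmass$.

\medskip\noindent
\textbf{Main contributions.} We show that no empirical process theory is needed. The estimator compares each coordinate with only two thresholds. For each comparison, the number of observations on which the ranks and the true margin disagree is, up to rounding, the deviation of one binomial variable from its mean. The problem thus reduces to finitely many binomial counts, and a union bound finishes it. The bias due to $\epsilon$ is bounded by the volume of a union of slabs. No result of \citet{GSC15,GSC17} is used, and conditions \eqref{eq:side} are not needed.

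The ingredients are classical. Our comparison of counts adapts a device familiar from copula theory: an increment of a joint distribution function, here an empirical one, is at most the sum of the marginal increments \citep[Lemma~2.1.5]{Nelsen06}. The binomial bound goes back to \citet{Chernoff52}. From \citet{GSC17} we keep the separation of the thickening bias from the other errors, the idea of bounding it by density times volume, and the expression of a thickened rectangle as a difference of two rectangles.

\subsection{A correction to the bias term}

The bias in \citet{GSC17} is measured on rectangles indexed by pairs $(\alpha,\beta)$ of sets of features. Their Proposition~1 and Corollary~1, from which \eqref{eq:original} is deduced, involve the maximum $B$ over all pairs. The statement of their theorem retains only the maximum $B_0$ over pairs in which $\beta$ is the complement of $\alpha$. This restriction is not valid: we show that \eqref{eq:original}, read literally, is false for every $d\ge3$.

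There are two natural repairs, and Theorem~\ref{thm:main} gives both, with $C=16$. One may restore the full index set, and then $2B$ suffices in place of $4B$. Or one may keep $B_0$ and replace the factor $4$ by $2^d-1$, which is the smallest valid factor. For $d=2$ this yields \eqref{eq:original} as stated.

\medskip
Section~\ref{sec:framework} sets out the definitions and assumptions. Section~\ref{sec:proof} contains the entire proof of the error bound, and Section~\ref{sec:conclusion} concludes. The counterexample, which plays no part in that proof, is given in the Appendix.

\section{Framework and Statistical Problem}\label{sec:framework}

\subsection{Notations and background}

Let $d\ge2$ and $[d]=\{1,\ldots,d\}$. The letter $\alpha$ always denotes a non-empty subset of $[d]$, and $\bar\alpha$ is its complement. Vectors are in bold, and inequalities between them hold coordinate by coordinate.

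Let $\mb X_1,\ldots,\mb X_n$ be independent copies of a random vector $\mb X=(X^1,\ldots,X^d)$ with marginal distribution functions $F_1,\ldots,F_d$.

\begin{assumption}\label{as:margins}
Each $F_j$ is continuous.
\end{assumption}

Then $U^j=1-F_j(X^j)$ is uniform on $(0,1)$ and $V^j=1/U^j$ is standard Pareto. We define $\mb V_i$ from $\mb X_i$ in the same way. The standing hypothesis of multivariate EVT \citep[Chapter~5]{Resnick87} is the existence of an \emph{exponent measure} $\mu$ on $\mathbb R_+^d\setminus\{\mb 0\}$ such that
\begin{equation}\label{eq:rv}
\mu_t(A):=t\,\PP(\mb V\in tA)\xrightarrow[t\to\infty]{}\mu(A)
\end{equation}
for every Borel set $A$ bounded away from $\mb 0$ with $\mu(\partial A)=0$. The Pareto margins give $\mu\{v_j>y\}=1/y$ for $y>0$. In particular, the hyperplanes $\{v_j=y\}$, $y>0$, are null for $\mu$, as they are for $\mu_t$. The \emph{angular measure} is
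\[
\Phi(D)=\mu\{\mb v:\ \|\mb v\|_\infty\ge1,\ \mb v/\|\mb v\|_\infty\in D\}.
\]

\subsection{The sub-cones' mass and its estimator}

For $0<\epsilon<1$, the truncated cones and the thickened rectangles are
\begin{align*}
\cone_\alpha&=\{\mb v\ge0:\ \|\mb v\|_\infty\ge1,\ v_j>0\ (j\in\alpha),\ v_j=0\ (j\notin\alpha)\},\\
\Rae&=\{\mb v\ge0:\ \|\mb v\|_\infty\ge1,\ v_j>\epsilon\ (j\in\alpha),\ v_j\le\epsilon\ (j\notin\alpha)\}.
\end{align*}
Fix $k>0$ and put $t=n/k$. Replacing $F_j$ by $\widehat F_j(x)=n^{-1}\#\{l:X_l^j<x\}$ in the definition of $V_i^j$ gives
\[
\widehat V_i^j=n/r_i^j,\qquad r_i^j=\#\{l:\ X_l^j\ge X_i^j\}.
\]
Almost surely, $(r_1^j,\ldots,r_n^j)$ is a permutation of $(1,\ldots,n)$ for every $j$. Introduce the counts
\[
N(A)=\#\{i:\ \mb V_i\in tA\},\qquad \widehat N(A)=\#\{i:\ \widehat{\mb V}_i\in tA\}.
\]
The first one is binomial with mean $k\mu_t(A)$. The target and its estimator are
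\[
\mass(\alpha)=\mu(\cone_\alpha),\qquad \hatmass(\alpha)=\widehat N(\Rae)/k,
\]
and $\|\hatmass-\mass\|_\infty=\max_\alpha|\hatmass(\alpha)-\mass(\alpha)|$.

\medskip\noindent
\textbf{Bias terms.} For $\beta\subset[d]$, let
\begin{align*}
\tilde F_{\alpha,\beta}(\mb x,\mb z)&=\PP\big(U^j\le x_j\ (j\in\alpha),\ U^j>z_j\ (j\in\beta)\big),\\
g_{\alpha,\beta}(\mb x,\mb z)&=\lim_{s\to\infty}s\,\tilde F_{\alpha,\beta}(\mb x/s,\mb z/s),\\
D_{\alpha,\beta}&=\sup_{0\le\mb x,\mb z\le2/\epsilon}\Big|\frac nk\tilde F_{\alpha,\beta}\Big(\frac kn\mb x,\frac kn\mb z\Big)-g_{\alpha,\beta}(\mb x,\mb z)\Big|.
\end{align*}
The two bias terms of the introduction are
\[
B=\max_{\alpha,\beta}D_{\alpha,\beta},\qquad B_0=\max_\alpha D_{\alpha,\bar\alpha}.
\]
By \eqref{eq:rv}, $D_{\alpha,\beta}$ is the supremum of $|\mu_t(Q)-\mu(Q)|$ over the \emph{rectangles of type $(\alpha,\beta)$}, namely the sets
\begin{equation}\label{eq:type}
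Q=\{\mb v\ge 0:\ v_j\ge a_j\ (j\in\alpha),\ v_j<b_j\ (j\in\beta)\},\qquad a_j,b_j\in[\epsilon/2,\infty].
\end{equation}

\subsection{Regularity of the limit measure}

\begin{assumption}\label{as:ac}
For each $\alpha$, the restriction of $\mu$ to $\cone_\alpha$ has a density with respect to $\ud v_\alpha=\prod_{j\in\alpha}\ud v_j$.
\end{assumption}

For $i\in\beta\subset[d]$, consider the unit cube of dimension $|\beta|-1$
\[
\Omega_{\beta,i}=\{\boldsymbol\theta:\ \theta_i=1,\ 0<\theta_j<1\ (j\in\beta\setminus\{i\}),\ \theta_j=0\ (j\notin\beta)\}.
\]
Under Assumption~\ref{as:ac}, ties between positive coordinates are $\mu$-null, so these cubes carry $\Phi$. When $|\beta|\ge2$, the cone over a Lebesgue-null subset of $\Omega_{\beta,i}$ is $\ud v_\beta$-null, so $\Phi$ has a density on $\Omega_{\beta,i}$. Let $M_\beta$ be the supremum of these densities over the cubes $\Omega_{\beta,i}$, $i\in\beta$.

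\begin{assumption}\label{as:M}
There is a finite constant $M$ with $\sum_{|\beta|\ge2}M_\beta<M$.
\end{assumption}

Assumptions~\ref{as:margins}--\ref{as:M} are those of \citet{GSC17}.

\section{The error bound by counting}\label{sec:proof}

We pass from $\hatmass(\alpha)$ to $\mu_t(\Rae)$, then to $\mu(\Rae)$, and finally to $\mu(\cone_\alpha)$.

\subsection{Preliminaries: from ranks to binomial counts}

Let $\mathcal H$ be the family of the $2d$ half-spaces $\{v_j\ge1\}$ and $\{v_j>\epsilon\}$, $j\in[d]$.

\begin{lemma}\label{lem:ranks}
Almost surely, for every $\alpha$,
\[
|\widehat N(\Rae)-N(\Rae)|\le\sum_{H\in\mathcal H}\big(|N(H)-\EE N(H)|+1\big).
\]
\end{lemma}

\begin{proof}
Membership of $\Rae$ is determined by membership of the half-spaces in $\mathcal H$. The left-hand side is therefore at most the sum, over $H\in\mathcal H$, of the sizes of the symmetric differences
\[
\{i:\ \widehat{\mb V}_i\in tH\}\ \triangle\ \{i:\ \mb V_i\in tH\}.
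\]
Let $H$ involve coordinate $j$ and threshold $y\in\{1,\epsilon\}$. Both $\widehat V_i^j$ and $V_i^j$ are non-decreasing functions of $X_i^j$, so one of these two sets contains the other. Their symmetric difference thus has size $|\widehat N(H)-N(H)|$. Finally, $\widehat N(H)$ counts the ranks $r\in\{1,\ldots,n\}$ with $r\le k/y$ (or $r<k/y$), so it is within $1$ of $\min(n,k/y)=\EE N(H)$.
\end{proof}

We use the Chernoff bound in the following form. If $N$ is binomial with $\EE N\le m$, and $0<L\le m$, then for $q>0$,
\begin{equation}\label{eq:chernoff}
\PP\big(|N-\EE N|>(q+1)\sqrt{mL}\big)\le2e^{-qL}.
\end{equation}
Indeed, for $\lambda=\pm\sqrt{L/m}\in[-1,1]$ we have
$\EE e^{\lambda(N-\EE N)}\le e^{(e^\lambda-1-\lambda)\EE N}\le e^{\lambda^2m}=e^L$,
and Markov's inequality applies.

\subsection{Bounding $|\hatmass(\alpha)-\mu_t(\Rae)|$ for all $\alpha$}

\begin{proposition}\label{prop:stoch}
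Under Assumption~\ref{as:margins}, for $0<\delta<1$, with probability greater than $1-\delta$,
\[
\max_\alpha|\hatmass(\alpha)-\mu_t(\Rae)|\le16\,d\sqrt{\frac1{\epsilon k}\log\frac d\delta}.
\]
\end{proposition}

\begin{proof}
Put $m=k/\epsilon$ and $L=\log(d/\delta)$, so that the right-hand side is $16d\sqrt{mL}/k$. Since $\Rae\subset\bigcup_j\{v_j\ge1\}$, both $\hatmass(\alpha)$ and $\mu_t(\Rae)$ lie in $[0,d]$. The claim is therefore trivial if $L>m$, and we assume $L\le m$.

Each $N(H)$, $H\in\mathcal H$, has mean at most $m$. So does each $N(\Rae)$, because $\Rae\subset\{v_j>\epsilon\}$ for $j\in\alpha$. Apply \eqref{eq:chernoff} with $q=4$ to the former counts and with $q=d+2$ to the latter. As $d\ge2$, the total probability of failure is at most
\[
4d\,(\delta/d)^4+2(2^d-1)(\delta/d)^{d+2}<\delta/2+\delta/2.
\]
Outside this event, Lemma~\ref{lem:ranks} gives, for every $\alpha$,
\[
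|\widehat N(\Rae)-\EE N(\Rae)|\le2d\big(5\sqrt{mL}+1\big)+(d+3)\sqrt{mL}\le16\,d\sqrt{mL},
\]
where we used $\sqrt{mL}\ge L>2/3$. Divide by $k$.
\end{proof}

\subsection{Bounding $|\mu_t(\Rae)-\mu(\cone_\alpha)|$ for all $\alpha$}

\begin{lemma}\label{lem:bias}
For every $\alpha$, $\ |\mu_t(\Rae)-\mu(\Rae)|\le\min\{2B,\ (2^{|\alpha|}-1)B_0\}$.
\end{lemma}

\begin{proof}
Let $Q=\{\mb v\ge0:\ v_j\ge\epsilon\ (j\in\alpha),\ v_j<\epsilon\ (j\notin\alpha)\}$. Up to null hyperplanes,
\[
\Rae=Q\setminus\big(Q\cap\{\mb v<1\}\big)=\bigcup_{j\in\alpha}\big(Q\cap\{v_j\ge1\}\big).
\]
The first expression is a difference of nested rectangles of types $(\alpha,\bar\alpha)$ and $(\alpha,[d])$, which gives the bound $2B$. Inclusion--exclusion in the second produces $2^{|\alpha|}-1$ rectangles of type $(\alpha,\bar\alpha)$, which gives the other bound.
\end{proof}

\begin{lemma}\label{lem:thick}
Under Assumptions~\ref{as:ac} and~\ref{as:M}, $\ |\mu(\Rae)-\mu(\cone_\alpha)|\le Md^2\epsilon$ for every $\alpha$.
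\end{lemma}

\begin{proof}
A point $\mb v$ of $\Rae\,\triangle\,\cone_\alpha$ has $\|\mb v\|_\infty\ge1$ and a coordinate in $(0,\epsilon]$. Its angle $\mb v/\|\mb v\|_\infty$ then has a coordinate in $(0,\epsilon]$ too. The cube $\Omega_{\beta,i}$ contains no such angle if $|\beta|=1$. Otherwise such angles fill $|\beta|-1$ slabs of volume $\epsilon$ in it. Hence
\[
\mu(\Rae\,\triangle\,\cone_\alpha)\le\sum_{|\beta|\ge2}M_\beta\,|\beta|\,(|\beta|-1)\,\epsilon\le Md^2\epsilon.\qedhere
\]
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:rv} and Assumptions~\ref{as:margins}--\ref{as:M} hold. For all $n\ge1$, $k>0$ and $\epsilon,\delta\in(0,1)$, with probability greater than $1-\delta$,
\[
\|\hatmass-\mass\|_\infty\le16\,d\sqrt{\frac1{\epsilon k}\log\frac d\delta}+Md^2\epsilon+\min\big\{2B,\ (2^d-1)B_0\big\}.
\]
\end{theorem}

\begin{proof}
Add the bounds of Proposition~\ref{prop:stoch}, Lemma~\ref{lem:bias} and Lemma~\ref{lem:thick}.
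\end{proof}

\begin{remark}[\textsc{A smaller bias term}]
Lemma~\ref{lem:bias} serves only to express the result in the terms of \citet{GSC17}. Without it, the last term of the bound is $\max_\alpha|\mu_t(\Rae)-\mu(\Rae)|$. This involves finitely many sets, and for fixed $\epsilon$ it tends to zero as $n/k\to\infty$ directly by \eqref{eq:rv}.
\end{remark}

The factor of $B_0$ in Theorem~\ref{thm:main} cannot be lowered, even if the other constants are allowed to depend on the distribution. This is the content of the next result, proved in the Appendix.

\begin{proposition}\label{prop:sharp}
For each $d\ge2$ there is a distribution satisfying \eqref{eq:rv} and Assumptions~\ref{as:margins}--\ref{as:M} with the following property. Let $C>0$ and $0\le K<2^d-1$, and set
\[
k=\ell^3,\qquad n=\ell^3\,\ell!,\qquad \epsilon=4/\ell,\qquad \delta=1/2.
\]
For all large integers $\ell$, conditions \eqref{eq:side} hold and, with probability greater than $1/2$,
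\[
\|\hatmass-\mass\|_\infty>Cd\left(\sqrt{\frac1{\epsilon k}\log\frac d\delta}+Md\epsilon\right)+KB_0.
\]
\end{proposition}

\begin{remark}[\textsc{The original statement}]
Taking $K=4$ disproves \eqref{eq:original} for $d\ge3$. The discrepancy arises in Section~3.4 of \citet{GSC17}. There $\Rae$ is written as the difference of the two rectangles used in Lemma~\ref{lem:bias}, and both are then bounded as if they had type $(\alpha,\bar\alpha)$, although the second has type $(\alpha,[d])$. By Lemma~\ref{lem:bias}, the right-hand side of \eqref{eq:original} remains a valid bound in any dimension for the components with $|\alpha|\le2$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The accuracy of $\hatmass$ is governed by $2^d-1$ binomial counts for the thickened rectangles and $2d$ more for the margins. Because the ranks are compared with the true margins on the sample itself, no measure has to be evaluated at a random threshold, and this is why no uniform deviation bound is needed. The regularity assumptions on the limit measure enter only through the volume computation of Lemma~\ref{lem:thick}. The stochastic and thickening terms found by \citet{GSC17} are confirmed with explicit constants, and only their last bias term has to be amended.

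\appendix
\section{Proof of Proposition~\ref{prop:sharp}}

We start from a distribution with no bias at high levels. We then add perturbations which are small on products of half-lines and $2^d-1$ times larger on the central thickened rectangle.

\medskip\noindent
\textbf{A distribution without bias.} Let $\Phi$ be $c$ times Lebesgue measure on every cube $\Omega_{\beta,i}$, with a point mass $c$ when $|\beta|=1$. By symmetry we can choose $c>0$ so that $\int\theta_j\,\ud\Phi=1$ for all $j$. Let $\mu$ be the image of $r^{-2}\ud r\,\ud\Phi(\boldsymbol\theta)$ under $(r,\boldsymbol\theta)\mapsto r\boldsymbol\theta$, $r>0$. Then $t\mu(tA)=\mu(A)$ and $\mu\{v_j>y\}=1/y$. On the vectors with support $\beta$, the measure $\mu$ has density $c\|\mb v\|_\infty^{-|\beta|-1}$. Assumptions~\ref{as:ac} and~\ref{as:M} hold with $M=2^dc$.

The restriction of $\mu$ to $\{\|\mb v\|_\infty>d\}$ has mass at most $1$. Complete it to a probability by an atom at $\mb 0$, and draw $\mb Y$ from it. Let $\rho$ be the standard Pareto law conditioned on $[1,d]$. Replace each coordinate of $\mb Y$ that is at most $d$ by an independent draw from $\rho$, and call the resulting law $P_0$. Its margins are standard Pareto. Since the replacement moves $\mb Y$ by at most $d$, the law $P_0$ satisfies \eqref{eq:rv} with limit $\mu$. Moreover, the replacement affects no comparison with a threshold larger than $d$. Therefore, if $A$ is a rectangle \eqref{eq:type} or one of the sets $\Rae$,
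\begin{equation}\label{eq:exact}
tP_0(tA)=\mu(A)\qquad\text{whenever } t\epsilon/2>d.
\end{equation}

\medskip\noindent
\textbf{The perturbation.} Write $\mathcal U(a,b)$ for the uniform law on $(a,b)$. For $s>2d$, consider the signed measure
\[
\sigma_s=\rho-2\,\mathcal U(s/2,s)+\mathcal U(s,2s).
\]
Its distribution function moves monotonically from $0$ to $1$, then to $-1$, then to $0$. So $\sigma_s$ has total mass $0$ and total variation $4$, and it gives every half-line a mass in $[-1,1]$. With $\eta=c\,8^{-d}/2$, define
\begin{equation}\label{eq:P}
P=P_0+\sum_{h>2d}\frac{\eta}{\sqrt h\;h!}\,\sigma_{h!}^{\otimes d},
\end{equation}
the sum being over integers. It converges in total variation.

We check that $P\ge0$. For $s=h!$, the measure $\sigma_s^{\otimes d}$ is the sum of the positive measure $\rho^{\otimes d}$ and of one piece on each cell
\[
(s/2,2s)^\beta\times[1,d]^{\bar\beta},\qquad\emptyset\ne\beta\subset[d].
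\]
With respect to $\ud v_\beta\otimes\rho^{\otimes\bar\beta}$, this piece has a density bounded in absolute value by $(4/s)^{|\beta|}$. On the same cell, the vectors $\mb Y$ with support $\beta$ contribute to $P_0$ a density of at least
\[
c\,(2s)^{-|\beta|-1}\ge(\eta/s)\,(4/s)^{|\beta|}.
\]
The cells for distinct pairs $(h,\beta)$ are disjoint, so $P\ge0$.

Since $d\ge2$ and $\sigma_s$ has total mass $0$, the margins of $\sigma_s^{\otimes d}$ vanish. Thus $P$ is a probability with standard Pareto margins. Only the terms with $2\,h!>y$ charge $\{\|\mb v\|_\infty>y\}$, and their total variation is $o(1/y)$ as $y\to\infty$. Hence $P$ also satisfies \eqref{eq:rv} with limit $\mu$. We take $\mb X=\mb V$ with law $P$.

\medskip\noindent
\textbf{The error at level $t=\ell!$.} Take the parameters of the proposition with $\ell$ large, so that \eqref{eq:side} holds and $t\epsilon/2=2(\ell-1)!>d$. Let $A$ be a rectangle \eqref{eq:type} or the set $R^\epsilon_{[d]}$. Every point of $tA$ has a coordinate at least $2(\ell-1)!$, so the terms of \eqref{eq:P} with $h<\ell$ do not charge $tA$. The terms with $h>\ell$ have total variation $O(1/(\ell+1)!)$. With \eqref{eq:exact}, this gives, uniformly in $A$,
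\[
\mu_t(A)-\mu(A)=\frac{\eta}{\sqrt\ell}\,\sigma_t^{\otimes d}(tA)+O(1/\ell).
\]
A rectangle of type $(\alpha,\bar\alpha)$ restricts each coordinate to a half-line (possibly empty or the whole line). Consequently
\begin{equation}\label{eq:B0}
B_0\le\eta/\sqrt\ell+O(1/\ell).
\end{equation}
On the other hand, $tR^\epsilon_{[d]}=(\epsilon t,\infty)^d\setminus(\epsilon t,t)^d$ with $d<\epsilon t<t/2$, so
\[
\big|\sigma_t^{\otimes d}(tR^\epsilon_{[d]})\big|=\big|(-1)^d-(-2)^d\big|=2^d-1.
\]
Both $\epsilon$ and $(\epsilon k)^{-1/2}$ are $O(1/\ell)$. Proposition~\ref{prop:stoch} and Lemma~\ref{lem:thick} therefore show that, with probability greater than $1/2$,
\[
|\hatmass([d])-\mass([d])|\ge(2^d-1)\,\eta/\sqrt\ell-O(1/\ell).
\]
By \eqref{eq:B0}, the right-hand side of the inequality in Proposition~\ref{prop:sharp} is at most $K\eta/\sqrt\ell+O(1/\ell)$. As $K<2^d-1$, this is smaller for large $\ell$. \qed

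\end{document}
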